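\documentclass[11pt]{article}

\usepackage{amssymb, amsthm, mathtools}
\usepackage{enumerate}
\usepackage{thm-restate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\MAX}{MAX}

\title{A Short Proof of the Conditional Lower Bound\\on the Depth of ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Hertrich, Basu, Di Summa, and Skutella proved by computer that a ReLU network with two hidden layers cannot represent $\max\{0,x_1,x_2,x_3,x_4\}$ if its neurons have breakpoints only where two of the five numbers coincide. Grillo, Hertrich, and Loho later gave a combinatorial proof. We present a simpler one, based on a dichotomy: on the vertices of a five-dimensional cube, the output of each neuron in the second hidden layer is an even function or, up to a quadratic term, a product of two quadratic polynomials. In both cases its alternating sum is zero, while that of the maximum is one. We also give a short proof, by finite differences, of the second theorem of Hertrich et al., which says that $k\geq2$ hidden layers represent more than linear combinations of $2^k$-term maxima.
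\end{abstract}

\section{Introduction}

How many layers does a neural network with ReLU activations need in order to represent a given function exactly? Wang and Sun~\cite{WS} showed that every continuous piecewise linear function on $\R^n$ is a linear combination of maxima of $n+1$ affine terms. Arora et al.~\cite{ABMM} deduced that $\lceil\log_2(n+1)\rceil$ hidden layers are always enough, and Hertrich, Basu, Di Summa, and Skutella~\cite{HBDS} conjectured this to be optimal. Their main result confirms the first open case, the maximum of five numbers, under an assumption on the breakpoints of the neurons.

The conjecture has since been refuted~\cite{BBHSY}, and two hidden layers are now known to suffice in every dimension~\cite{BHRSY}. The conditional result therefore describes a real phenomenon: such shallow networks must create breakpoints in unexpected places and cancel them afterwards. Our aim is to give a short explanation for this.

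\subsection{Notation and Definitions}

We follow the terminology of~\cite{HBDS}. Let $\sigma(t)=\max\{0,t\}$, applied to vectors entry by entry. A \emph{ReLU neural network} (NN) with $k$ hidden layers, also called a $(k+1)$-layer NN, computes a function
\[
T^{(k+1)}\circ\sigma\circ T^{(k)}\circ\dots\circ\sigma\circ T^{(1)}
\]
with affine maps $T^{(\ell)}$. Weights, biases, and widths are arbitrary. The value of a hidden neuron before $\sigma$ is applied is its \emph{activation}, and the value afterwards is its \emph{output}. We write $\ReLU(k)$ for the class of real-valued functions computable with $k$ hidden layers. A \emph{$p$-term max function} is a maximum of $p$ affine functions, and $\MAX(p)$ is the class of linear combinations of such functions.

Put $V\coloneqq\{0,1,2,3,4\}$ and $x_0\coloneqq0$. Let $H$ be the arrangement of the ten hyperplanes $x_i=x_j$ in $\R^4$, for distinct $i,j\in V$. Its \emph{cells} are the cones $\{x\mid x_{\pi(0)}\leq\dots\leq x_{\pi(4)}\}$, where $\pi$ is a permutation of $V$. An NN with four inputs is \emph{$H$-conforming} if the output of every neuron is affine on every cell.

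\subsection{Contribution and Outline}

Section~\ref{sec:depth} contains our proof of the main theorem of Hertrich et al.~\cite[Theorem~1.7]{HBDS}.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
	No $H$-conforming 3-layer NN computes $\max\{0,x_1,x_2,x_3,x_4\}$.
\end{restatable}

Like both earlier proofs~\cite{HBDS,GHL}, we show that a certain alternating sum vanishes for each neuron in the second hidden layer. The new ingredient is to compare the activation of the neuron at $x$ and at $-x$. We find that either the activation is even, or its sign on the relevant points is governed by just two Boolean variables. Each alternative makes the sum vanish at once. The proof involves no computation, induction, or matching argument, and it covers networks with biases without a separate reduction.

In Section~\ref{sec:more}, which can be read independently, we also simplify the proof of their second result~\cite[Theorem~1.8]{HBDS}.

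\begin{restatable}{theorem}{thmmore}\label{thm:more}
	If $k\geq2$, then $\MAX(2^k)\subsetneq\ReLU(k)$.
\end{restatable}

The same argument proves the conjecture of Wang and Sun, first settled in~\cite{HBDS}, that maxima of $n$ terms do not suffice on $\R^n$. Neither section relies on any result from the literature. We do not revisit the width bounds of~\cite{HBDS}. Section~\ref{sec:future} closes with an open question.

\subsection{Further Related Work}

\paragraph{Earlier proofs of Theorem~\ref{thm:main}}
The test points $r_S$, the functional $\phi$, and the sign condition on nested sets that we use below are due to Hertrich et al.~\cite{HBDS}. They establish the vanishing of $\phi$ by solving a mixed-integer program in exact arithmetic, which took 153 hours.

The closest work is that of Grillo, Hertrich, and Loho~\cite{GHL}. They study conforming networks through set functions of bounded degree and prove by induction that the maximum of $n$ numbers needs $\Omega(\log\log n)$ conforming layers. Their computer-free proof of Theorem~\ref{thm:main} distinguishes cases according to the levels of the Boolean lattice on which the two signs occur. It evaluates the alternating sum in each case, by matching sets on adjacent levels or by decomposing the lattice as in their induction. We take from them the language of set functions, as well as the observation that each sign which occurs at all occurs on a small set and on a large set. Lemmas~\ref{lem:dichotomy} and~\ref{lem:separate} replace the rest of their analysis.

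\paragraph{Earlier proofs of Theorem~\ref{thm:more}}
The proof in~\cite{HBDS} is an induction on the dimension for group-valued functions on polyhedral complexes. Koutschan et al.~\cite{KMPS} prove the conjecture of Wang and Sun by an induction over faces of Minkowski sums, and the least possible number of terms for a given function is characterized in~\cite{KPS}. We keep the witness function of~\cite{HBDS} and the observation that an $n$-term max function on $\R^n$ is affine along some direction. We then use a product of difference operators, a classical device from the theory of ridge functions~\cite{Pinkus}, in place of the polyhedral arguments.

\section{The Conditional Lower Bound via Symmetry and Degree}\label{sec:depth}

In this section we prove the main result.

\thmmain*

We first restrict the network to points indexed by the subsets of $V$, which turns each activation in the second hidden layer into a quadratic polynomial with a constrained sign pattern. Two short lemmas then describe these patterns.

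Identify a set $S\subseteq V$ with its indicator vector $s\in\{0,1\}^V$, write $\bar S\coloneqq V\setminus S$, and let
\[
r_S\coloneqq(s_0-s_1,\;s_0-s_2,\;s_0-s_3,\;s_0-s_4)\in\R^4.
\]
Thus $r_\emptyset=r_V=0$ and $r_{\bar S}=-r_S$. At the point $x=r_S$ we have $x_i-x_j=s_j-s_i$ for all $i,j\in V$.

Given $g\colon2^V\to\R$, we call a set $S$ \emph{positive}, \emph{negative}, or \emph{nonzero} if $g(S)$ is. We call $g$ \emph{even} if $g(S)=g(\bar S)$ for all $S$.

\begin{definition}
	A function $g\colon2^V\to\R$ is \emph{admissible} if
	\begin{enumerate}[(i)]
		\item it is a polynomial of degree at most two in $s$ with $g(\emptyset)=g(V)$, and
		\item no positive set contains, or is contained in, a negative set.
	\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:admissible}
	Fix a neuron in the second hidden layer of an $H$-conforming NN, and let $g(S)$ be its activation at the input $r_S$. Then $g$ is admissible.
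\end{lemma}
\begin{proof}
	A neuron in the first hidden layer outputs $\sigma(\ell(x))$ with $\ell$ affine. Unless $\ell$ is constant, this output is nondifferentiable along the whole hyperplane $\ell=0$, which must therefore belong to $H$. Then $\ell(x)=\lambda(x_i-x_j)$ for some $\lambda>0$ and $i,j\in V$, and the output at $r_S$ is $\lambda s_j(1-s_i)$. As $g$ is an affine combination of such outputs and $r_\emptyset=r_V$, we obtain (i).

	For $S\subseteq T$, the points $r_S$ and $r_T$ lie in a common cell: order $V$ by listing $S$, then $T\setminus S$, then $\bar T$. Both the activation and the output of our neuron are therefore affine on the segment between these points. If the activation had strictly opposite signs at the two ends, the output would have a breakpoint in between. This gives (ii).
\end{proof}

Admissibility is preserved by \emph{negating}, that is, passing to $-g$, and by \emph{complementing}, that is, passing to $S\mapsto g(\bar S)$. Moreover, the quadratic terms cancel in $g(S)-g(\bar S)$. This difference is thus affine in $s$, and it vanishes at $S=\emptyset$. Hence
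\begin{equation}\label{eq:odd}
	g(S)-g(\bar S)=\sum_{i\in S}\bigl(g(\{i\})-g(V\setminus\{i\})\bigr).
\end{equation}

By a \emph{3-cube} we mean a family $[X,Y]\coloneqq\{S\mid X\subseteq S\subseteq Y\}$ with $X\subseteq Y\subseteq V$ and $\abs{Y\setminus X}=3$. In other words, a 3-cube is obtained by fixing two of the five coordinates of $s$.

\begin{lemma}\label{lem:dichotomy}
	If $g$ is admissible and not even, then some 3-cube contains all positive sets or all negative sets.
\end{lemma}
\begin{proof}
	Consider the ten sets $\{i\}$ and $V\setminus\{i\}$, $i\in V$. If $\{i\}$ is positive, then all negative sets have $s_i=0$. If $V\setminus\{i\}$ is positive, then they all have $s_i=1$. So if two of the ten sets are positive, then the negative sets, if there are any, lie in a 3-cube. The same holds with the signs exchanged.

	We may therefore assume that at most two of the ten sets are nonzero. At least one is, by~\eqref{eq:odd}. After negating and complementing as needed, some singleton $\{a\}$ is positive. Choose $b\neq a$ such that $g(\{i\})=g(V\setminus\{i\})=0$ for all $i\notin\{a,b\}$. A negative set $S$ does not contain $a$. If it did not contain $b$ either, then \eqref{eq:odd} would give $g(\bar S)=g(S)<0$, although $a\in\bar S$. So all negative sets have $s_a=0$ and $s_b=1$.
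\end{proof}

The 3-cube can always be chosen so that it separates the two signs.

\begin{lemma}\label{lem:separate}
	Let $g$ be admissible with at least one positive set. If some 3-cube contains all positive sets, then some 3-cube contains all positive sets and no negative set.
\end{lemma}
\begin{proof}
	A polynomial of degree at most two vanishes on a set if it vanishes on all its subsets of size at most two. Hence a positive set has a nonzero subset of size at most two, which is again positive. By complementing, there is also a positive set of size at least three.

	Suppose that the 3-cube $[X,Y]$ contains all positive sets and a negative set $N$. Since $X\subseteq N\subseteq Y$, neither $X$ nor $Y$ is positive, so the previous paragraph forces $\abs X=1$ and $\abs Y=4$. After complementing if needed, we have $\abs N\leq2$, and thus $N\subseteq X\cup\{e\}$ for some $e\in Y\setminus X$. Every positive set contains $X$ but not $N$, so it is a subset of the three-element set $T\coloneqq Y\setminus\{e\}$. As some positive set has at least three elements, $T$ itself is positive. Therefore $[\emptyset,T]$ contains all positive sets and no negative set.
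\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	For $h\colon2^V\to\R$, let
	\[
	\phi(h)\coloneqq\sum_{S\subseteq V}(-1)^{\abs S}h(S).
	\]
	This sum is zero for even functions, because $\abs S$ and $\abs{\bar S}$ have different parity. It is also zero for polynomials of degree at most four, because each of their monomials omits a variable. At $x=r_S$, the function $\max\{0,x_1,x_2,x_3,x_4\}$ equals $s_0-s_0s_1s_2s_3s_4$, for which $\phi=1$. A 3-layer NN computes an affine combination of the outputs of its second hidden layer. By Lemma~\ref{lem:admissible}, it thus suffices to show that $\phi(\sigma\circ g)=0$ for every admissible $g$.

	If $g$ is even, then so is $\sigma\circ g$, and we are done. Otherwise, since $\sigma(g)-\sigma(-g)=g$ and $\phi(g)=0$, we are free to negate $g$. By Lemma~\ref{lem:dichotomy} we may then assume that the positive sets lie in a 3-cube. If there is no positive set, then $\sigma\circ g=0$. If there is one, Lemma~\ref{lem:separate} gives a 3-cube $[X,Y]$ with $g\geq0$ inside and $g\leq0$ outside. This means that
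	\[
	\sigma\circ g=g\cdot\prod_{i\in X}s_i\cdot\prod_{j\in V\setminus Y}(1-s_j).
	\]
	The two products have two factors in total, so $\sigma\circ g$ has degree at most four and $\phi(\sigma\circ g)=0$.
\end{proof}

Both alternatives are needed. The admissible function $g=s_1s_2-s_3s_4$ is not even, and it satisfies $\sigma\circ g=s_1s_2\,g$. The admissible function $(s_1-s_2)(s_3-s_4)$ is even, and no 3-cube contains all its positive sets or all its negative sets.

\section{Linear Combinations of Max Functions via Finite Differences}\label{sec:more}

We now turn to the second result.

\thmmore*

It is a consequence of the following criterion.

\begin{proposition}\label{prop:criterion}
	Let $\ell_1,\dots,\ell_m$ be linear forms on $\R^n$ whose only common zero is the origin. Suppose that some $w\in\R^n$ satisfies $\ell_i(w)=1$ for all $i$. Then $f=\max\{0,\ell_1,\dots,\ell_m\}$ does not belong to $\MAX(n)$.
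\end{proposition}

The choice $\ell_i=x_i$ and $w=(1,\dots,1)$ gives $\max\{0,x_1,\dots,x_n\}\notin\MAX(n)$, which is the conjecture of Wang and Sun. We first deduce the theorem and then prove the criterion.

\begin{proof}[Proof of Theorem~\ref{thm:more}]
	By the identity $\max\{y,z\}=\sigma(y-z)+\sigma(z)-\sigma(-z)$, one hidden layer can halve the number of terms in a maximum. Hence $\MAX(2^k)\subseteq\ReLU(k)$. For strictness, let $n\coloneqq2^k\geq4$ and, as in~\cite{HBDS}, consider
	\[
	f(x)\coloneqq\max\bigl\{0,x_1,\dots,x_{n-3},\,\max\{x_{n-2},x_{n-1}\}+\max\{0,x_n\}\bigr\}.
	\]
	One hidden layer computes the last term and the maxima of the other $n-2$ terms taken in pairs. This leaves $2^{k-1}$ numbers, so $f\in\ReLU(k)$. On the other hand, $f$ is the maximum of $0$ and the forms $x_1,\dots,x_{n-1}$, $x_{n-2}+x_n$, $x_{n-1}+x_n$. Proposition~\ref{prop:criterion} with $w=(1,\dots,1,0)$ shows that $f\notin\MAX(2^k)$.
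\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
	For $v\in\R^n$, let $(\Delta_vu)(x)\coloneqq u(x+v)-u(x)$. These linear operators commute and send constants to zero. Put $\mu\coloneqq\max_i\ell_i$, and let $\mathcal K$ be the space of functions $u\colon\R^n\to\R$ that vanish on $\{x\mid\mu(x)\geq t\}$ for some $t\in\R$. Each $\Delta_v$ maps $\mathcal K$ into itself, since $\mu(x+v)-\mu(x)$ is bounded in $x$. For $v\neq0$, it is injective on $\mathcal K$. Indeed, $\Delta_vu=0$ gives $u(x)=u(x+jv)$ for all $j\in\Z$, and $\mu(x+jv)$ is unbounded from above because some $\ell_i(v)$ is nonzero.

	Since $f=\max\{0,\mu\}$ and $\mu(x+w)=\mu(x)+1$, the function $u\coloneqq\Delta_wf-1$ vanishes wherever $\mu\geq0$, and $u(-w)=-1$. So $u$ is a nonzero element of $\mathcal K$.

	Suppose that $f$ is a linear combination of $n$-term max functions $f_1,\dots,f_p$, where $p\geq1$. For each $j$, the linear parts of the $n$ terms of $f_j$ agree on some vector $v_j\neq0$, as this imposes only $n-1$ homogeneous linear equations. Then $\Delta_{v_j}f_j$ is constant. The operator $D\coloneqq\Delta_{v_1}\cdots\Delta_{v_p}$ therefore maps $f$ to a constant, and $Du=\Delta_wDf-D1=0$. This contradicts the injectivity of $D$ on $\mathcal K$.
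\end{proof}

\section{Future Research}\label{sec:future}

For conforming networks in general dimension, the best bounds we know on the number of hidden layers needed for the maximum of $n$ numbers are $\Omega(\log\log n)$~\cite{GHL} and $\lceil\log_2n\rceil$~\cite{ABMM}. A natural next case is whether three conforming hidden layers can compute the maximum of nine numbers. Even functions and polynomials of degree at most eight again have alternating sum zero. However, an activation in the third hidden layer can have degree four, so the left-hand side of~\eqref{eq:odd} can be cubic. It would be interesting to find a substitute for Lemma~\ref{lem:dichotomy} in this setting.

\end{document}
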